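# Multidimensional duality for convex goal programming at almost all targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogryczak's duality theory for lexicographic goal programming (GP) requires linear penalties on the goal deviations. We admit any lexicographically convex penalty with lower semicontinuous components on a σ-compact convex domain, and any finite number of priorities. For almost every target vector at which the primal is solvable, we prove strong duality and the saddle-point property, with one row of dual variables per priority and no constraint qualification. At these targets Mills' formula gives the marginal values for as many leading priorities as its maximum exists. The exceptional targets can be residual in an open set, even with two priorities. We also determine exactly which locally Lipschitz penalties have no exceptional targets, however they are combined with further linear and quadratic goals.

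## 1. Introduction

The subject of this paper is lexicographic goal programming with nonlinear penalties on the deviations from the targets. Linear lexicographic GP and prioritized least squares are special cases.

For linear problems, Ignizio [6] and Isermann [7] used duals with one row of variables per priority. Ogryczak [11] gave this multidimensional dual the form of a GP problem. He obtained strong duality, saddle-point conditions and Mills' formula for marginal values [11, Theorems 3.1, 3.2 and 3.4]. Sensitivity in the linear case was studied further in [4].

Beyond linear problems, Martínez-Legaz [10] based a multiobjective duality on lexicographic separation, and Hu and Wang [5] gave existence results for lexicographic multipliers and saddle points. Multiplier matrices for prioritized least squares appear in [3]. A general convex theory meets two obstacles:

— the dual may fail to reach the primal value even for smooth convex penalties and no constraints (Example 3.1);

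— Slater's condition cannot be applied level by level, since the constraint that keeps a higher priority optimal is never strictly satisfied.

We show that these obstacles affect only a set of targets of measure zero. This holds for every lexicographically convex penalty with lower semicontinuous components on a σ-compact convex domain (Theorem 3.1). For one priority the statement is classical, because multipliers exist throughout the relative interior of the set of feasible targets [12]. We know of no earlier result of this kind for an arbitrary number of priorities. In contrast to the scalar case, "almost all" cannot be replaced by "an open dense set of" or "a residual set of" (Theorem 3.5). For locally Lipschitz penalties we also characterize duality at all solvable targets (Theorem 3.2). The resulting class contains the linear penalties of [11].

The measure-theoretic tool is due to Caravenna and Daneri [1], who disintegrated Lebesgue measure on the faces of a convex function. Their result extends a theorem of Larman [9], which was applied to scalar optimization in [2]. We include a short proof of the consequence that we need.

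We use the following notation.

- $\preccurlyeq$ is the lexicographic order, and $\leqslant$ is the componentwise order.
- $v_{[k]}$ consists of the first $k$ coordinates of $v$, and $e_k$ is the $k$-th unit vector.
- $y^{(k)}$ is the $k$-th row of a matrix $Y$.
- $(\cdot)_+$ is the componentwise positive part. The matrix $(Y)_L$ is obtained by replacing the lexicographically negative columns of $Y$ by zero.
- $\operatorname{aff}$, $\operatorname{ri}$ and $\operatorname{cone}$ denote the affine hull, relative interior and conical hull (without closure).
- A set is *null* in an affine space if it has Lebesgue measure zero in that space. In a one-point space only the empty set is null.

## 2. The primal

A *penalty* is a function $f=(f_1,\dots,f_K)^T:Z\to\mathbb R^K$ such that:

1° $Z\subset\mathbb R^m$ is nonempty, convex and σ-compact (for instance closed or open);

2° each $f_k$ is lower semicontinuous on $Z$;

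3° $f(\lambda z+(1-\lambda)z')\preccurlyeq\lambda f(z)+(1-\lambda)f(z')$ for $z,z'\in Z$ and $0\leqslant\lambda\leqslant1$.

The components $f_2,\dots,f_K$ need not be convex.

Let $C$ be an $m\times n$ matrix. Let $X=\{x:b^-\leqslant x\leqslant b^+\}$ be nonempty, with infinite bounds allowed. For a target vector $r\in\mathbb R^m$ the GP primal is
$$\mathrm{GPP}(r):\quad\operatorname{lexmin}\{f(Cx-r):\ x\in X,\ Cx-r\in Z\}.$$
It is feasible exactly when $r\in D=CX-Z$. We call $r$ *solvable* if an optimal solution exists, and then write $a(r)$ for the optimal value. More generally, if the first $k-1$ priorities have optimal solutions, $a_k(r)$ is the infimum of the $k$-th objective over them.

The problem of [11] is the case $r=0$ and
$$f(z)=U(-z)_++W(z)_+,\tag{2.1}$$
where every column of $U+W$ is $\succcurlyeq0$ and $Z$ excludes the forbidden deviations.

For a $K\times m$ matrix $Y$ define the *contact sets*
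$$T_0(Y)=Z,\qquad T_k(Y)=\operatorname{argmin}\{f_k(z)+y^{(k)}z:\ z\in T_{k-1}(Y)\}.$$
They may be empty, and $T_k(Y)$ depends only on the first $k$ rows of $Y$.

**Proposition 2.1.** *Each $T_k(Y)$ is convex and closed relative to $Z$. If it is nonempty and $k<K$, then $(f_{k+1},\dots,f_K)^T$ is a penalty on it. In particular $f_{k+1}$ is convex there.*

*Proof.* The set consists of the lexicographic minimizers of the lexicographically convex function $(f(z)+Yz)_{[k]}$, so it is convex. It is relatively closed by lower semicontinuity. The first $k$ components of $f$ are affine on it, so 3° passes to the remaining ones. ∎

A convex set $T$ is *locally polyhedral* if $\operatorname{cone}(T-z)$ is polyhedral for every $z\in T$. We say that $f$ has *polyhedral contact* if it is locally Lipschitz on $Z$ and $T_k(Y)$ is locally polyhedral for all $Y$ and all $0\leqslant k<K$.

**Proposition 2.2.** *The following penalties have polyhedral contact:*

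1° *every locally Lipschitz penalty of a single goal;*

2° *$h(z)e_k$, where $h:\mathbb R^m\to\mathbb R$ is convex and is strictly convex, real analytic, polyhedral, or the Euclidean norm;*

3° *every sum of penalties with polyhedral contact that act on disjoint groups of goals.*

*Proof.* In 1° the contact sets are intervals. In 2° a nonempty contact set before level $k$ is $\mathbb R^m$. At level $k$ it is a point, an affine subspace, a polyhedron or a ray, and the later ones are faces of it. In 3° the contact sets are products. ∎

In particular, (2.1) has polyhedral contact.

## 3. The multidimensional GP dual

Let $\Delta=\{Y:T_K(Y)\ne\emptyset\}$, and for $Y\in\Delta$ put
$$f^\circ(Y)=\operatorname{lexmin}\{f(z)+Yz:\ z\in Z\}.$$
The dual problem is
$$\mathrm{GPD}(r):\quad\operatorname{lexmax}\{a^*(Y)=f^\circ(Y)+Yr+(-YC)_Lb^--(YC)_Lb^+:\ Y\in\Delta\}.$$
We set $0\cdot(\pm\infty)=0$ and call $Y\in\Delta$ *feasible* if no nonzero column multiplies an infinite bound. The last two terms of $a^*(Y)$ equal $\operatorname{lexmin}_{x\in X}(-YCx)$. For (2.1), the set $\Delta$ is given columnwise by $-W\preccurlyeq Y\preccurlyeq U$, and $f^\circ=0$. Thus GPD$(0)$ is then the dual of [11].

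For feasible $x$ and $Y$, with $z=Cx-r$, direct computation gives
$$f(z)-a^*(Y)=[f(z)+Yz-f^\circ(Y)]+(-YC)_L(x-b^-)+(YC)_L(b^+-x).\tag{3.1}$$
Each term on the right is $\succcurlyeq0$, so weak duality holds. We call $r$ *gap-free* if both problems have optimal solutions and their values are equal. The dual optimal set is denoted by $S^*$.

**Example 3.1.** Let $f(z)=\big((z_1^2-z_2)_+^2,\ z_1\big)^T$ on $\mathbb R^2$, with $Cx=(x,0)^T$, $X=\mathbb R$ and $r=0$. The optimal solution is $x=0$. If (3.1) vanished, we would have $YC=0$ and $y^{(1)}=0$, and hence $z_1+y^{(2)}_2z_2\geqslant0$ whenever $z_2\geqslant z_1^2$. This is impossible, so $r$ is not gap-free.

Our main result says that such targets are rare. All remaining proofs are in Section 4.

**Theorem 3.1.** *For every penalty $f$ and all $C$ and $X$, there is a set $N$, null in $\operatorname{aff}D$, such that every solvable target $r\notin N$ is gap-free.*

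*For each such $r$ there are subspaces $V_0\supset\dots\supset V_{K-1}$, with $V_0$ parallel to $\operatorname{aff}D$, and a matrix $\bar Y$ such that*
$$S^*=\{Y:\ y^{(k)}-\bar y^{(k)}\text{ vanishes on }V_{k-1}\text{ for }k=1,\dots,K\}.\tag{3.2}$$

**Corollary 3.1.** *If $Z$ is closed and all bounds are finite, then almost every $r\in D$ is gap-free.*

The same argument covers nonlinear constraints.

**Corollary 3.2.** *Let $F$ be a penalty on a closed convex set $X_0\subset\mathbb R^n$, and let $h:X_0\to\mathbb R^m$ have convex lower semicontinuous components. For almost every $r\in\mathbb R^m$ the following holds. If $x^0$ solves $\operatorname{lexmin}\{F(x):x\in X_0,\ h(x)\leqslant r\}$, then there is a $K\times m$ matrix $\Lambda$ with columns $\succcurlyeq0$ such that*
$$\Lambda(h(x^0)-r)=0,\qquad F(x)+\Lambda(h(x)-r)\succcurlyeq F(x^0)\quad\text{for all }x\in X_0.$$

Next we determine when there are no exceptions.

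**Theorem 3.2.** *For a locally Lipschitz penalty $f$ the following are equivalent:*

1° *$f$ has polyhedral contact;*

2° *every solvable target is gap-free in every GP problem with a penalty $f(z)+\sum_i\psi^i(t_i)$, where the $t_i$ are finitely many additional goal deviations (possibly none) and the $\psi^i$ are locally Lipschitz penalties;*

3° *statement 2° holds whenever each component of each $\psi^i$ has the form $\lambda t+\mu(t)_+^2+\nu(-t)_+^2$ with $\mu,\nu\geqslant0$.*

By Proposition 2.2, strong duality therefore holds at every solvable target for all separable locally Lipschitz penalties. For $K=1$ the separable case belongs to monotropic programming [13].

The dual data also determine the primal penalty, in the following sense.

**Proposition 3.1.** *For $z\in Z$ we have*
$$f(z)=\operatorname{lexmax}\{f^\circ(Y)-Yz:\ Y\in\Delta\}$$
*whenever the maximum exists. It exists for almost every $z\in Z$, and for every $z\in Z$ if $f$ has polyhedral contact.*

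Theorems 3.1 and 3.2 supply the hypothesis of the following analogue of [11, Theorem 3.2].

**Theorem 3.3.** *Let $r$ be gap-free, $x^0\in X$ and $z^0=Cx^0-r$. The following are equivalent:*

1° *$x^0$ is primal optimal and $Y^0$ is dual optimal;*

2° *$x^0$ and $Y^0$ are feasible and $f(z^0)=a^*(Y^0)$;*

3° *$x^0$ and $Y^0$ are feasible and*
$$z^0\in T_K(Y^0),\qquad(-Y^0C)_L(x^0-b^-)=0,\qquad(Y^0C)_L(b^+-x^0)=0;$$

4° *for some $\hat z\in Z$, the function $L(x,z,Y)=f(z)+Y(z-Cx+r)$ satisfies*
$$L(x^0,\hat z,Y)\preccurlyeq L(x^0,\hat z,Y^0)\preccurlyeq L(x,z,Y^0)$$
*for all $x\in X$, $z\in Z$ and all $K\times m$ matrices $Y$;*

5° *$x^0$ and $Y^0$ are feasible, and $\bar L(x,Y)=f^\circ(Y)-Y(Cx-r)$ satisfies*
$$\bar L(x^0,Y)\preccurlyeq\bar L(x^0,Y^0)\preccurlyeq\bar L(x,Y^0)\quad\text{for all }x\in X,\ Y\in\Delta.$$

Mills' formula extends as follows.

**Theorem 3.4.** *Let $r$ be solvable. Suppose that $r$ lies outside the set $N$ constructed for Theorem 3.1, or that $f$ has polyhedral contact. Let $\beta\in\mathbb R^m$ and $1\leqslant k\leqslant K$, and assume that*
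$$\mu=\operatorname{lexmax}\{(Y\beta)_{[k]}:\ Y\in S^*\}$$
*exists. Then $a_1,\dots,a_k$ are defined and finite at $r+\alpha\beta$ for small $\alpha>0$, and*
$$\lim_{\alpha\to0_+}\frac{a_j(r+\alpha\beta)-a_j(r)}{\alpha}=\mu_j\qquad(j=1,\dots,k).$$

For $r\notin N$, formula (3.2) shows that $\mu$ exists exactly when $\beta\in V_{k-1}$. Thus the $k$-th row of any dual solution gives shadow prices on $V_{k-1}$.

The next theorem shows that measure cannot be replaced by category in Theorem 3.1. It also shows that the marginal values not covered by Theorem 3.4 need not exist.

**Theorem 3.5.** *There is a problem with $K=2$, $Z=\mathbb R^3$, $X=\mathbb R$, $f_1$ convex and Lipschitz, and $f_2$ linear, in which every target is solvable and, for some nonempty open set $G\subset\mathbb R^3$:*

1° *the gap-free targets in $G$ form a set of the first Baire category;*

2° *at almost every $r\in G$, the function $a_2$ has no finite marginal value in the direction $e_1$.*

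One assertion of [11, Theorem 3.1] does not extend to general penalties: dual solvability need not imply primal solvability, even for $K=1$. Take $f(z)=z_2^2/z_1$ on $\{z_1\geqslant1\}$, $Cx=(x,0)^T$ and $X=\mathbb R$. Then $y=0$ is always dual optimal, but no target with $r_2\neq0$ is solvable.

## 4. The proofs

### 4.1. Almost all targets

The first lemma is a form of the absolute continuity theorem of [1]. Approximation by finitely many homotheties is also an idea used there. We write $\operatorname{vol}$ for Lebesgue measure in $\mathbb R^d$.

**Lemma 4.1.** *Let $g$ be a finite convex function on an open convex set $\Omega\subset\mathbb R^d$, $d\geqslant1$. Let $N$ be a measurable set of differentiability points of $g$. For $s\in N$ put*
$$\delta_s(q)=g(q)-g(s)-\nabla g(s)(q-s),\qquad F(s)=\{q\in\Omega:\delta_s(q)=0\}.$$
*If $N\cap F(s)$ is null in $\operatorname{aff}F(s)$ for every $s\in N$, then $\operatorname{vol}N=0$.*

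*Proof.* Otherwise there are a closed ball $B\subset\Omega$ and a compact set $M\subset N\cap\operatorname{int}B$ of positive measure. For $s\in M$, the set $F(s)\cap B$ is compact and convex and has affine hull $\operatorname{aff}F(s)$. For $p\in B$, let $\pi(s,p)$ be its point nearest to $p$. Put
$$\Phi_t(s,p)=(1-t)s+t\pi(s,p),\qquad0<t<1.$$

*Step 1.* We show that for every $p\in B$ and every open set $O$,
$$\operatorname{vol}\{s\in M:\Phi_t(s,p)\in O\}\leqslant(1-t)^{-d}\operatorname{vol}O.\tag{4.1}$$
Take an ordered finite $j^{-2}$-net in $B$. Let $\pi_j=\pi_j(s,p)$ be the first point of the net that minimizes
$$q\mapsto g(q)-\nabla g(s)q+|q-p|^2/j.$$
This is a Borel function of $(s,p)$, and it depends on $s$ only through $\nabla g(s)$. Let $\kappa$ be a Lipschitz constant of $\delta_s$ on $B$. Comparison with a net point near $\pi=\pi(s,p)$ gives
$$\delta_s(\pi_j)+|\pi_j-p|^2/j\leqslant\kappa j^{-2}+(|\pi-p|+j^{-2})^2/j.$$
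Since $\delta_s\geqslant0$, we get $\delta_s(\pi_j)\to0$ and $\limsup|\pi_j-p|\leqslant|\pi-p|$. Hence $\pi_j\to\pi$. In particular, $\Phi_t$ is Borel.

We claim that $s\mapsto(1-t)s+t\pi_j(s,p)$ is injective on $M$. For $s,s'\in M$ put $u=\nabla g(s)-\nabla g(s')$. Adding the two minimality inequalities gives
$$u\big(\pi_j(s,p)-\pi_j(s',p)\big)\geqslant0.$$
Also $u(s-s')=\delta_s(s')+\delta_{s'}(s)\geqslant0$. If $s$ and $s'$ have the same image, both quantities vanish. Then $s'$ minimizes $\delta_s$, so $u=0$. Hence $\pi_j(s,p)=\pi_j(s',p)$, and therefore $s=s'$.

This injective map is a homothety of ratio $1-t$ on each of finitely many Borel pieces of $M$. It therefore satisfies (4.1). Since $O$ is open, Fatou's lemma gives (4.1) for the limit map.

*Step 2.* Put $\theta_t(s)=\operatorname{vol}\{p\in B:\Phi_t(s,p)\notin M\}$. If $\Phi_t(s,p)\notin M$, this point lies in the open set
$$O_t=\{q:\ 0<\operatorname{dist}(q,M)<2t\operatorname{diam}B\}.$$
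Since $M$ is compact, $\operatorname{vol}O_t\to0$ as $t\to0$. Fubini's theorem and (4.1) give
$$\int_M\theta_t(s)\,ds\to0.\tag{4.2}$$

*Step 3.* Fix $s\in M$, and let $\operatorname{pr}$ be the orthogonal projection onto $\operatorname{aff}F(s)$. The set
$$B(s)=\{p\in\operatorname{int}B:\ \operatorname{pr}p\in\operatorname{ri}(F(s)\cap B)\}$$
is open and nonempty. On it, $\Phi_t(s,\cdot)$ takes values in $F(s)$ and agrees with $p\mapsto(1-t)s+t\operatorname{pr}p$. The latter is an affine surjection onto $\operatorname{aff}F(s)$, so the preimage of the null set $M\cap F(s)$ is null. Thus $\theta_t(s)\geqslant\operatorname{vol}B(s)>0$ for all $t$.

Hence $\liminf_j\theta_{1/j}(s)>0$ for every $s\in M$. By Fatou's lemma this contradicts (4.2). ∎

Now let $E\subset\mathbb R^m\times\mathbb R^K$ be any nonempty convex σ-compact set, and let $D$ be its projection on $\mathbb R^m$. Let $Q$ be the set of $r\in D$ for which $\{w:(r,w)\in E\}$ has a lexicographic minimum $a(r)$.

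Given $r\in Q$ and a matrix $Y$, the *slack* of $(s,w)\in E$ is
$$w-a(r)-Y(s-r).$$
Let $\partial a(r)$ be the set of $Y$ for which all slacks are $\succcurlyeq0$. Let $D_k(r,Y)$ be the set of $s$ for which some $(s,w)\in E$ has a slack beginning with $k$ zeros. These sets are convex, contain $r$ and decrease with $k$, and $D_0(r,Y)=D$.

Call $r\in Q$ *regular* if $\partial a(r)\neq\emptyset$ and, for all $Y,\tilde Y\in\partial a(r)$ and $1\leqslant k\leqslant K$,
$$r\in\operatorname{ri}D_{k-1}(r,Y),\qquad y^{(k)}-\tilde y^{(k)}\text{ vanishes on }D_{k-1}(r,Y)-r.\tag{4.3}$$

**Lemma 4.2.** *The set $N$ of nonregular points of $Q$ is null in $\operatorname{aff}D$.*

*Proof.* We first check that $N$ is measurable. The relation $\prec$ is σ-compact, and projections preserve σ-compactness. Consider the triples $(r,w,Y)$ such that $(r,w)\in E$ and no $(s,w')\in E$ satisfies $w'\prec w+Y(s-r)$. They form a Borel set, and they are exactly the triples with $r\in Q$, $w=a(r)$ and $Y\in\partial a(r)$. In the same way, the graph of $a$ is Borel.

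With a variable $w$ in place of $a(r)$, the relation $s\in D_k(r,Y)$ is σ-compact in $(r,w,Y,s)$. The first condition in (4.3) fails exactly when some $s\in D_{k-1}(r,Y)$ satisfies
$$r-(s-r)/j\notin D_{k-1}(r,Y)\quad\text{for all positive integers }j.$$
Consequently $Q$, the set where $\partial a\ne\emptyset$, and the set where (4.3) fails for some $Y,\tilde Y,k$ are projections of Borel sets. By Lusin's theorem such sets are Lebesgue measurable in $\operatorname{aff}D$. Hence so is $N$.

We now use induction on $K$. For $K=0$ every point is regular, with $Y$ the empty matrix. The claim is also immediate if $D$ is a point. So let $K\geqslant1$ and $\dim D\geqslant1$.

The relative boundary of $D$ is null, so we may assume that $Q$ meets $\operatorname{ri}D$. The convex function
$$g(s)=\inf\{w_1:(s,w)\in E\}$$
is then finite at a point of $\operatorname{ri}D$, and hence on all of $D$. It is differentiable almost everywhere relative to $\operatorname{aff}D$. Let $N'$ be the set of its differentiability points in $N\cap\operatorname{ri}D$. It suffices to show that $N'$ is null.

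Fix a point of $N'$, and let $\ell$ be the tangent affine function of $g$ there, defined on $\operatorname{aff}D$. Put
$$F=\{s\in\operatorname{ri}D:g(s)=\ell(s)\},$$
$$E^\ell=\{(s,w_2,\dots,w_K):\ (s,\ell(s),w_2,\dots,w_K)\in E\}.$$
The set $E^\ell$ is nonempty, convex and σ-compact. We mark the objects attached to it by a superscript $\ell$. Its projection $D^\ell$ lies in the convex set $\{s\in D:g(s)=\ell(s)\}$. This set meets $\operatorname{ri}D$, so it has the same affine hull as $F$. Thus $\operatorname{aff}D^\ell\subset\operatorname{aff}F$.

Let $r\in N'\cap F$. Then $\ell$ is the only affine minorant of $g$ that is exact at $r$, and $a(r)=(\ell(r),a^\ell(r))$. Therefore $Y\in\partial a(r)$ exactly when

- $\ell(s)=\ell(r)+y^{(1)}(s-r)$ on $\operatorname{aff}D$, and
- the remaining rows form a matrix $Y'\in\partial a^\ell(r)$.

In that case $D_k(r,Y)=D^\ell_{k-1}(r,Y')$ for $k\geqslant1$. Condition (4.3) holds for $k=1$, and for $k\geqslant2$ it is the corresponding condition for $E^\ell$. Since $r$ is not regular for $E$, it is not regular for $E^\ell$.

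By induction, $N'\cap F$ is null in $\operatorname{aff}D^\ell$, and hence in $\operatorname{aff}F$. Lemma 4.1 now shows that $N'$ is null. ∎

*Proof of Theorem 3.1.* Take
$$E=\{(Cx-z,w):\ x\in X,\ z\in Z,\ f(z)\preccurlyeq w\}.$$
This set is convex. It is σ-compact because it is a linear image of the product of the σ-compact sets $X$, $\{(z,u):z\in Z,\ f(z)\leqslant u\}$ and $\{v:v\succcurlyeq0\}$. The associated $D$ and $a$ are those of Section 2, and $Q$ is the set of solvable targets.

Let $X_k(Y)$ be the set of lexicographic minimizers of $(-YCx)_{[k]}$ on $X$. It is a face of $X$. If $x^0$ is optimal for $r$ and $z^0=Cx^0-r$, then the slack of $(Cx-z,f(z))$ equals
$$[f(z)+Yz-f(z^0)-Yz^0]+[-YCx+YCx^0].\tag{4.4}$$
The variables $x$ and $z$ are independent here. Hence
$$Y\in\partial a(r)\iff z^0\in T_K(Y)\ \text{ and }\ x^0\in X_K(Y),\tag{4.5}$$
and for such $Y$,
$$D_k(r,Y)=CX_k(Y)-T_k(Y).\tag{4.6}$$
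By (3.1), the right side of (4.5) says that $Y$ is feasible and $a^*(Y)=a(r)$. So $r$ is gap-free exactly when $\partial a(r)\ne\emptyset$, and then $S^*=\partial a(r)$. The set $N$ of Lemma 4.2 therefore gives the first assertion.

For regular $r$, fix $\bar Y\in\partial a(r)$ and let $V_k$ be the span of $D_k(r,\bar Y)-r$. The inclusion $\subset$ in (3.2) follows from (4.3).

Conversely, let $Y$ belong to the right side of (3.2). If the slack of $(s,w)$ for $\bar Y$ begins with $j-1$ zeros, then $s-r\in V_{j-1}$. So its first $j$ coordinates are the same for $Y$ and $\bar Y$. Thus all slacks for $Y$ are $\succcurlyeq0$. ∎

*Proof of Corollary 3.1.* The feasible set is compact. Successive minimization of lower semicontinuous functions shows that every $r\in D$ is solvable. ∎

*Proof of Corollary 3.2.* Apply Lemma 4.2 to the convex σ-compact set
$$E=\{(s,w):\ h(x)\leqslant s\text{ and }F(x)\preccurlyeq w\text{ for some }x\in X_0\}.$$
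For regular $r$ take $-\Lambda\in\partial a(r)$. Then $F(x)+\Lambda(s-r)\succcurlyeq F(x^0)$ whenever $s\geqslant h(x)$. The choice $x=x^0$, $s=r+e_i$ gives $\Lambda e_i\succcurlyeq0$. The choice $s=h(x)$ gives the required inequality. At $x=x^0$ it yields $\Lambda(h(x^0)-r)\succcurlyeq0$, and feasibility gives the reverse inequality. ∎

### 4.2. All targets

Suppose that $f$ has polyhedral contact, $z^0\in T_{k-1}(Y)$ and $x^0\in X_{k-1}(Y)$. The cones
$$P=\operatorname{cone}(T_{k-1}(Y)-z^0),\qquad P'=\operatorname{cone}(X_{k-1}(Y)-x^0)$$
are polyhedral. For $\zeta\in P$, let $\varphi(\zeta)$ be the directional derivative of $f_k$ at $z^0$. Put
$$\omega(\beta)=\inf\{\varphi(\zeta):\ \zeta\in P,\ \xi\in P',\ C\xi-\zeta=\beta\}.$$

**Lemma 4.3.** *If $\omega(\beta)$ is finite, there is a row $y$ with $y\beta\geqslant\omega(\beta)$ such that $z^0$ minimizes $f_k(z)+yz$ on $T_{k-1}(Y)$ and $x^0$ minimizes $-yCx$ on $X_{k-1}(Y)$.*

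*Proof.* By Proposition 2.1 and the Lipschitz assumption, $\varphi$ is sublinear and Lipschitz on $P$, say with constant $\kappa$. It has the finite convex extension $\zeta\mapsto\inf_{\zeta'\in P}(\varphi(\zeta')+\kappa|\zeta-\zeta'|)$.

A program with a finite convex objective, finitely many linear constraints and a finite value has Kuhn–Tucker multipliers [12, Corollary 28.2.2]. Hence some $y$ satisfies
$$\varphi(\zeta)+y(\zeta-C\xi+\beta)\geqslant\omega(\beta)\quad\text{on }P\times P'.$$
Taking $\zeta=0$ and $\xi=0$ gives $y\beta\geqslant\omega(\beta)$. Homogeneity gives $\varphi(\zeta)+y\zeta\geqslant0$ on $P$ and $-yC\xi\geqslant0$ on $P'$. Finally, $f_k(z)-f_k(z^0)\geqslant\varphi(z-z^0)$ on $T_{k-1}(Y)$ by convexity. ∎

The next fact goes back to Klee [8].

**Lemma 4.4.** *A convex set $T$ is locally polyhedral if $\operatorname{cone}(T-z)$ is closed for every $z\in T$.*

*Proof.* We use induction on $\dim T$, dimension zero being trivial. Fix $z\in T$ and put $P=\operatorname{cone}(T-z)$. For $q\in P$ choose $\varepsilon>0$ with $z+2\varepsilon q\in T$. Then
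$$\operatorname{cone}(P-q)=P+\mathbb Rq=\operatorname{cone}(T-z-\varepsilon q),$$
which is closed.

Let $\Pi$ be a facet of a cube centred at $0$ in the span of $P$. The compact convex set $P\cap\Pi$ has smaller dimension than $T$. Its cone at a point $q$ is $\operatorname{cone}(P-q)\cap\operatorname{cone}(\Pi-q)$, which is closed. By induction these cones are polyhedral, so near each of its points $q$ the set agrees with a cone with apex $q$. Its extreme points therefore do not accumulate, and it is a polytope. The vertices of these finitely many polytopes generate $P$. ∎

*Proof of Theorem 3.2.* **1° ⇒ 2°.** By Proposition 2.2 the enlarged penalty has polyhedral contact, so we may call it $f$. Let $x^0$ be optimal and $z^0=Cx^0-r$.

Suppose that $k-1$ rows of $Y$ have been chosen with $z^0\in T_{k-1}(Y)$ and $x^0\in X_{k-1}(Y)$. Let $\zeta\in P$ and $\xi\in P'$ satisfy $C\xi=\zeta$. For small $\alpha>0$ the point $x^0+\alpha\xi$ is feasible, and (4.4) shows that
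$$f(z^0+\alpha\zeta)_{[k-1]}=f(z^0)_{[k-1]}.$$
Optimality gives $\varphi(\zeta)\geqslant0$. Thus $\omega(0)=0$, and Lemma 4.3 supplies the $k$-th row. After $K$ steps, (4.5) shows that $r$ is gap-free.

**2° ⇒ 3°** is immediate.

**3° ⇒ 1°.** Suppose that $T=T_k(Y)$ is not locally polyhedral for some $k<K$. We may assume that the rows of $Y$ after the $k$-th are zero. By Lemma 4.4 there are $z^0\in T$ and a unit vector $d$ that lies in the closure of $\operatorname{cone}(T-z^0)$ but not in the cone. The ray $z^0+\mathbb R_+d$ then meets $T$ only at $z^0$.

Let $H$ be an orthogonal matrix with first column $d$. Let $\kappa$ be a Lipschitz constant of $f_{k+1}$ near $z^0$. Consider the deviations $z=z^0+Hx$ and $t=x$, with penalty $f(z)+\psi(t)$, where
$$\psi(t)=YHt+q(t)e_k-(\kappa+1)t_1e_{k+1},\qquad q(t)=(-t_1)_+^2+t_2^2+\dots+t_m^2.$$
If $k\geqslant1$, take $X=\mathbb R^m$. If $k=0$, omit the term $q(t)e_k$ and take the box $X=\{x:q(x)=0\}$. This problem is of the type allowed in 3°.

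The first $k$ priorities are optimized exactly when $z\in T$ and $q(x)=0$. Hence $x=0$ is the unique optimal solution. Suppose that the target is gap-free, with dual solution $(\hat Y,\tilde Y)$. By (4.5):

- $z^0\in T_K(\hat Y)$;
- $0$ lexicographically minimizes $\psi(t)+\tilde Yt$;
- $0$ lexicographically minimizes $-(\hat YH+\tilde Y)x$ on $X$.

Adding the last two statements gives
$$\psi(x)-\hat YHx\succcurlyeq0\quad\text{for all }x\in X.$$
Since $\nabla q(0)=0$, successive inspection of the first $k$ coordinates shows that $\hat Y$ and $Y$ have the same first $k$ rows. Taking $x=e_1$ then gives $-\hat y^{(k+1)}d\geqslant\kappa+1$.

On the other hand, $z^0$ minimizes $f_{k+1}(z)+\hat y^{(k+1)}z$ on $T_k(\hat Y)=T$. Hence $-\hat y^{(k+1)}\zeta\leqslant\kappa|\zeta|$ on $\operatorname{cone}(T-z^0)$, and by continuity also at $\zeta=d$. This is a contradiction. ∎

### 4.3. Saddle points and marginal values

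*Proof of Proposition 3.1.* Always $f^\circ(Y)-Yz\preccurlyeq f(z)$, with equality exactly when $z\in T_K(Y)$. Theorems 3.1 and 3.2, applied with $C=0$ and $r=-z$, give the two existence statements.

Now let $Y$ attain the maximum, and suppose that $z\in T_{k-1}(Y)\setminus T_k(Y)$ for some $k$. Then the $k$-th coordinate $\gamma$ of $f^\circ(Y)-Yz$ is less than $f_k(z)$.

Apply the almost-everywhere statement to the penalty $(f_k,\dots,f_K)^T$ on $T=T_{k-1}(Y)$. Homotheties preserve null sets, so there is $p\in T$ such that all the points $z_j=z+(p-z)/j$, $j\geqslant2$, avoid the exceptional set. We can therefore replace rows $k,\dots,K$ of $Y$ to obtain matrices $Y^j$ with $z_j\in T_K(Y^j)$.

Let $\ell_j(s)$ be the $k$-th coordinate of $f^\circ(Y^j)-Y^js$. This is an affine minorant of $f_k$ on $T$ that is exact at $z_j$. Hence
$$\ell_j(z)\geqslant\frac{jf_k(z_j)-f_k(p)}{j-1}.$$
By lower semicontinuity, $\ell_j(z)>\gamma$ for large $j$. The first $k-1$ coordinates are unchanged, so this contradicts the choice of $Y$. Thus $z\in T_K(Y)$. ∎

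*Proof of Theorem 3.3.* Since $r$ is gap-free, weak duality gives 1° ⇔ 2°. Identity (3.1) gives 2° ⇔ 3°.

The left inequality in 4° holds for all $Y$ exactly when $\hat z=z^0$. The right one then says that $z^0\in T_K(Y^0)$ and $x^0\in X_K(Y^0)$, which is 3°.

By Proposition 3.1, the left inequality in 5° is equivalent to $z^0\in T_K(Y^0)$. The right one is equivalent to $x^0\in X_K(Y^0)$. So 5° is also equivalent to 3°. ∎

*Proof of Theorem 3.4.* Let $Y\in S^*=\partial a(r)$ attain $\mu$, and put $D'=D_{k-1}(r,Y)$. By (4.4)–(4.6), for $s\in D'$ the first $k-1$ priorities have optimal solutions, with
$$a_j(s)=a_j(r)+y^{(j)}(s-r)\qquad(j<k).\tag{4.7}$$
Moreover, $a_k(s)$ equals
$$g(s)=\inf\{f_k(z):\ z\in T_{k-1}(Y),\ x\in X_{k-1}(Y),\ Cx-z=s\}.$$
The function $g$ is convex on $D'$ and has the subgradient $y^{(k)}$ at $r$. In particular, it is finite on $D'$.

We claim that
$$y\beta\leqslant\mu_k\quad\text{for every subgradient }y\text{ of }g\text{ at }r.\tag{4.8}$$
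Replace $y^{(k)}$ by $(y+y^{(k)})/2$. Only the $k$-th coordinate of the slack (4.4) changes. If the earlier coordinates vanish, the new one is the mean of the old one and another nonnegative number. It is therefore nonnegative, and zero only if the old one was zero. So the new matrix lies in $S^*$, and maximality of $\mu$ gives (4.8).

The set $\operatorname{cone}(D'-r)$ is closed. For $r\notin N$ it is a subspace by (4.3). Under polyhedral contact it is the polyhedral cone $CP'-P$ by (4.6).

If $\beta$ were outside this cone, some row $u$ would be nonpositive on the cone with $u\beta>0$. Then $y^{(k)}+u$ would violate (4.8). Hence $r+\alpha\beta\in D'$ for small $\alpha>0$. Now (4.7) proves the assertion for $j<k$, and we have $g'(r;\beta)\geqslant y^{(k)}\beta=\mu_k$.

It remains to prove the reverse inequality. If $r\notin N$, then $r\in\operatorname{ri}D'$. So $g'(r;\beta)$ is the supremum of $y\beta$ over the subgradients [12, Theorem 23.4], and (4.8) applies.

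Under polyhedral contact, the definitions give $\mu_k\leqslant g'(r;\beta)\leqslant\omega(\beta)<\infty$. The row $y$ of Lemma 4.3 is a subgradient of $g$ at $r$, as one sees by adding its two minimality properties. Therefore $\omega(\beta)\leqslant y\beta\leqslant\mu_k$. ∎

### 4.4. A residual set of exceptions

*Proof of Theorem 3.5.* We first construct a convex function on the plane for which a Baire-typical point of a strip is an endpoint of a contact segment. The construction is Hopf's formula with rough data. It is suggested by the dense shocks that such data produce in Burgers' equation (cf. [14]).

Let $c:\mathbb R\to\mathbb R$ be periodic and $C^1$, with $c'$ nowhere differentiable. A primitive of Weierstrass' function will do. For $p\in\mathbb R^2$ and $\eta\in\mathbb R$ put
$$\ell_\eta(p)=p_1\eta-\eta^2/2-p_2c(\eta),\qquad g(p)=\max_\eta\ell_\eta(p).$$
Then $g$ is finite and convex. Let $\Sigma=\mathbb R\times[0,1]$ and $I_\eta=\{p\in\Sigma:g(p)=\ell_\eta(p)\}$.

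The set $I_\eta$ is closed and convex and contains $(\eta,0)$. By stationarity it lies on the line $p_1=\eta+p_2c'(\eta)$. So it is a segment rising from $(\eta,0)$ to some height $h_\eta\in[0,1]$. These segments cover $\Sigma$. Since $g\geqslant\ell_\eta$, they have the following property.

(F) If $p\in I_\eta$ is a convex combination $\sum\lambda_ip^i$ of points of $\Sigma$, with all $\lambda_i>0$ and $g(p)=\sum\lambda_ig(p^i)$, then all $p^i\in I_\eta$.

By (F), a segment $I_\eta$ that contains an inner point of $I_{\eta'}$ also contains $(\eta',0)$, so $\eta=\eta'$. Thus distinct segments can meet only at a common upper end, and
$$\tau(p)=h_\eta-p_2\qquad(p\in I_\eta)$$
is a well-defined function on $\Sigma$. It is affine on each $I_\eta$.

For $\varepsilon>0$ the set $\{\tau\geqslant\varepsilon\}$ is closed. Indeed, $p$ belongs to it exactly when $p$ and $p+\varepsilon(c'(\eta),1)$ both lie in $I_\eta$ for some $\eta$. This condition is closed in $(p,\eta)$, and $\eta$ stays bounded when $p$ does.

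This set contains no horizontal segment at a height $t>0$. On such a segment $\eta$ would be unique, and hence a continuous function of $p_1$. It would be injective, because $p_1=\eta+tc'(\eta)$. Thus $\eta\mapsto\eta+tc'(\eta)$ would be monotone on an interval. It would then be differentiable somewhere, contrary to the choice of $c$.

Consequently $\{\tau=0\}$ is residual in $\Sigma$. By Baire's theorem it is also dense in each horizontal line of height $t\in(0,1]$.

We now define the penalty. Write $z=(p,u)$, and put
$$\Pi=[0,1]^2\times[-1,1],\qquad A=\{(p,u)\in\Pi:\ u^2\leqslant\tau(p)\}.$$
The set $A$ is compact because $\tau$ is upper semicontinuous. Let $\Gamma$ be the convex hull of the graph of $g(p)+\operatorname{dist}(z,A)$ over $\Pi$. It is compact. Choose $\kappa$ larger than a Lipschitz constant of $g$ on $[0,1]^2$, and set
$$f_1(z)=\min\{w+\kappa|z-z'|:\ (z',w)\in\Gamma\},\qquad f_2(z)=-u.$$
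The function $f_1$ is convex, Lipschitz and coercive on $\mathbb R^3$.

Let $p\in[0,1]^2$. Since $w\geqslant g(p')$ whenever $((p',u'),w)\in\Gamma$, we have $f_1(p,u)\geqslant g(p)$, with equality on $A$.

Conversely, equality forces $z'=z$ and $w=g(p)$. Then $z$ is a convex combination, with positive weights $\lambda_i$, of points $(p^i,u_i)\in A$ such that $g(p)=\sum\lambda_ig(p^i)$. By (F) all the $p^i$ lie on one segment $I_\eta$, where $\tau$ is affine. Hence
$$u^2\leqslant\sum\lambda_iu_i^2\leqslant\tau(p),$$
so $z\in A$.

Take $C=e_3$ and $X=\mathbb R$. By coercivity every target is solvable. Let $G$ consist of the targets $r=(-p,r_3)$ with $p\in(0,1)^2$. On $G$ we have
$$a(r)=\big(g(p),\ -\sqrt{\tau(p)}\big)^T.$$

Suppose that $g$ is differentiable at $p$, that $\tau(p)=0$, and that $Y\in\partial a(r)$. Then $y^{(1)}=\nabla a_1(r)$. Choose $\eta$ with $p\in I_\eta$, and move from $p$ to $p-\sigma(c'(\eta),1)\in I_\eta$ for small $\sigma>0$. At the new target and its optimal value, the first coordinate of the slack is zero and the second is $-\sqrt\sigma+O(\sigma)<0$. This is a contradiction, so such a target is not gap-free.

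The differentiability points of a finite convex function form a residual set. This proves 1°.

They also have full measure, so Theorem 3.1 implies that $\tau(p)>0$ for almost every $p\in(0,1)^2$. At the corresponding targets $a_2(r)<0$, whereas $a_2(r+\alpha e_1)=0$ for arbitrarily small $\alpha>0$. This proves 2°. ∎

## 5. Conclusion

The multidimensional dual of [11] extends, with the same $K\times m$ variables, to the lexicographically convex penalties of Section 2. Strong duality and the saddle-point conditions hold at all solvable targets outside a null set. At those targets the dual optimal set is an affine space, and its rows are shadow prices on a decreasing chain of subspaces.

The exceptional set may nevertheless be large in the sense of category. For a locally Lipschitz penalty, strong duality holds at every solvable target, in all problems with additional linear and quadratic goals, exactly when the penalty has polyhedral contact.
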